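# The Reach of Block Coordinate Descent in 0/1 Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent (BCD) was proposed by Zhang, Zhou, Li and Xiu to train networks with step activations (0/1 DNNs) without vanishing gradients. We determine how many layers the labels can influence under this method. Suppose that it starts from a forward pass and that the weight updates add little to the penalty terms, as happens with a safe step size when nothing is pruned and weight decay is weak. Then, for a fixed number of classes and a small activation penalty $\pi$, the labels influence only the last $O(\Lambda+\sqrt{K\Lambda})$ layers within $K$ sweeps, where $\Lambda=\ln(K/\pi)$. This holds for all data, widths and initial weights, and the remaining layers are exactly independent of the labels. We construct networks that attain the bound up to a constant factor for all sufficiently small step sizes. For fixed $\pi$ and under these assumptions, the most favourable instance of depth $h$ therefore needs $\Theta(h^2/\log h)$ sweeps before its first layer is affected. If moreover the output sub-problem is solved exactly and the weights stay bounded, the number of influenced layers is bounded independently of $K$. An example with pruning shows that the assumption on the weight updates cannot be dropped.

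## I. Introduction

The step function has zero derivative almost everywhere, so backpropagation passes no information through it. Zhang, Zhou, Li and Xiu [1] replace the chain rule by a sequence of layer-wise minimizations, and they present the absence of vanishing gradients as a main advantage of their method. Each of its sweeps visits all layers from the output to the input. In principle, then, the labels could affect the whole network at once. In this paper we ask how far they actually get.

### A. The penalty model for 0/1 DNNs

Consider a network with widths $d_0,\dots,d_h$ and weights $W_i\in\mathbb R^{d_i\times d_{i-1}}$. The columns of $V_0$ are $N$ inputs, and the columns $y_s$ of $Y$ are their one-hot labels. The model of [1] minimizes

$$
\frac1{2N}\|Y-(U_h)_{\rm hdmx}\|^2+\sum_{i=1}^h g_i(W_i)+\frac\tau2\sum_{i=1}^h\|U_i-W_iV_{i-1}\|^2+\frac\pi2\sum_{i=1}^{h-1}\|V_i-(U_i)_{0/1}\|^2 \tag{1}
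$$

over the weights and the auxiliary variables $U_i,V_i$. Here $(\cdot)_{0/1}$ is the indicator of the positive entries, and $(\cdot)_{\rm hdmx}$ is the indicator of the maximal entries of each column. The penalties $\tau$ and $\pi$ are positive. The regularizer is $g_i(W)=\lambda\|W\|_{2,0}+\frac\gamma2\|W\|^2$, where $\|W\|_{2,0}$ is the number of nonzero columns. We allow $\lambda,\gamma\ge0$.

### B. Prior arts

**a) Convergence of BCD.** Training through auxiliary variables and quadratic penalties was developed in [2]. For continuous activations, convergence to critical points and its rate are studied in [3], [4]. The analysis in [1] concerns the stationarity of accumulation points for the step function. None of these results says when a given layer begins to depend on the labels. Akiyama [5] obtains global minimization for strictly increasing activations and linearly independent inputs. His update of $V_i$ omits the term that ties $V_i$ to the layer below, so our bound does not apply to it.

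**b) Propagation of the error signal.** The closest work concerns predictive coding, which relaxes a similar penalty by gradient steps. With parallel updates the error advances at most one layer per step [6], and its first wavefront decays exponentially [7]. The relaxation also becomes ill-conditioned with depth [8]. Seely and Gould [9] contrast this diffusive propagation with the ballistic propagation of an augmented Lagrangian method, using a linear calculation. A linearized analysis in [10] gives a number of relaxation steps quadratic in the depth.

The diffusion picture is therefore known for linearized dynamics. Those analyses rely on Jacobians, which carry no information for the step function. The one-layer-per-step bound also fails for the sequential sweeps of [1]. To our knowledge, no earlier result gives a diffusive bound for arbitrary, changing weights, or shows that binary units can attain one.

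**c) Weighted energy estimates.** Our upper bound adapts a classical idea from the heat equation, namely to follow an energy with exponential weights [11]. A discrete version with time-dependent weights is in [12]. The resulting Gaussian factor is the analogue of the Carne–Varopoulos bound for Markov chains [13]. We use the idea but no theorem from these works.

### C. Motivation and contributions

Any improvement of the theory in [1] towards a guarantee that all layers are trained must allow the labels time to arrive at those layers. We quantify this time for runs that start from a forward pass. Our contributions are the following.

- **C1)** We prove a Gaussian bound on the penalty stored in each layer, with no assumption on the data, widths or weights (Theorem 1). If the weight updates add at most $\pi/64$ to the penalty terms, the labels reach $O(\Lambda+\sqrt{K\Lambda})$ layers in $K$ sweeps (Theorem 2). This gives an iteration lower bound on every such instance.
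- **C2)** We construct networks that attain this order for all sufficiently small step sizes, whatever the values of $\tau,\lambda,\gamma$ (Theorems 4 and 5).
- **C3)** Under the assumption in C1, with an exact output step and bounded weights, the number of layers reached stays bounded however long BCD runs (Theorem 3). Without that assumption, pruning can carry a label through any depth in one sweep (Proposition 1).

### D. Organization and notation

Section II restates the algorithm in terms of layer energies. Section III gives the limits on its reach, and Section IV gives the matching networks. Section V concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $e_j$ for a coordinate vector, and $\ln^+t:=\ln\max\{t,1\}$. A superscript $k$ on an iterate denotes its value after sweep $k$. Layer 1 is the lowest layer and layer $h$ is the top.

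## II. Energy Reformulation

### A. The four types of steps

The closed forms in [1] use an infinitesimal $\varepsilon\to0^+$ to place a variable just above a threshold. We implement this limit by storing a *state* $S_i\in\{0,1\}^{d_i\times N}$ in place of $(U_i)_{0/1}$. An entry of $U_i$ is nonnegative in state 1 and nonpositive in state 0. The two penalty terms of layer $i$ are

$$
A_i:=\frac\pi2\|V_i-S_i\|^2,\qquad B_i:=\frac\tau2\|U_i-W_iV_{i-1}\|^2,
$$

with $A_h:=0$.

The initial auxiliary variables are left open in [1]. Throughout, we use the forward pass

$$
U_i^0=W_i^0V_{i-1}^0,\qquad V_i^0=S_i^0=(U_i^0)_{0/1},
$$

as in [5]. All $A_i$ and $B_i$ then start at zero. A *sweep* updates $U_h,W_h$, and then $V_i,U_i,W_i$ for $i=h-1,\dots,1$, as follows.

**a) Output step.** For sample $s$, let $b$ be column $s$ of $W_hV_{h-1}$ and let $\Delta:=\max_jb_j-\langle b,y_s\rangle$. The *closed-form* step of [1] sets column $s$ of $U_h$ to

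$$
b+\Delta y_s\quad\text{if }\tau N\Delta^2<\|y_s-(b)_{\rm hdmx}\|^2,\qquad b\quad\text{otherwise}. \tag{2}
$$

This is not always the minimizer of (1) over $U_h$. For $b=(1,0)$ and label $e_2$, the point $(\frac12,\frac12)$ is closer to $b$ than $(1,1)$ is. We therefore also treat the *exact* output step, which minimizes (1) over $U_h$ under the same limiting convention.

**b) $V_i$-step.** Minimize $A_i+B_{i+1}$ over $V_i$.

**c) $U_i$-step.** Let $b$ and $v$ be corresponding entries of $W_iV_{i-1}$ and $V_i$. Choose

$$
(S,U)\in\{(1,\max\{b,0\}),\ (0,\min\{b,0\})\}\quad\text{to minimize}\quad \frac\pi2(v-S)^2+\frac\tau2(U-b)^2. \tag{3}
$$

In a tie, keep the current state. We say that layer $i$ *flips* when an entry of $S_i$ changes.

**d) $W_i$-step.** Perform $L\ge1$ proximal gradient iterations on $B_i+g_i$. Each takes a gradient step of size $\beta$ on $B_i+\frac\gamma2\|W_i\|^2$ and then sets to zero the columns of norm at most $\sqrt{2\beta\lambda}$. We call $\beta$ *safe* if $\beta\le1/(\tau\|V_{i-1}\|_2^2+\gamma)$ at every such step.

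### B. Supplies and reach

Steps b) and c) never increase $\sum_i(A_i+B_i)$, but steps a) and d) may. Fix a horizon of $K\ge1$ sweeps. For each $0\le k\le K$, add up the signed changes of $B_i$ caused by the $W_i$-steps of the first $k$ sweeps. Let $\Gamma_i\ge0$ be the largest of these sums, and put $\Gamma:=\sum_i\Gamma_i$. Define $E\ge0$ in the same way from the changes of $B_h$ caused by the output steps. We call these quantities *supplies*. The first lemma bounds them.

**Lemma 1.**

a) *We have $E\le Kd_h/2$ for the closed-form output step, and $E\le d_h/2$ for the exact one.*

b) *If $\beta$ is safe, then $\Gamma_i\le g_i(W_i^0)$. If moreover no nonzero column of $W_i$ is ever set to zero, then*
$$
\Gamma_i\le\tfrac12KL\beta\gamma^2\max\|W_i\|^2,
$$
*where the maximum is over all inner iterates.*

In particular, $\Gamma=0$ for a safe step size without regularization. Our main hypothesis will be $\Gamma\le\pi/64$. The experiments in [1] have $\pi=10^{-7}$ and $\beta\gamma^2<10^{-19}$, so for such parameters the substantive restriction concerns pruning.

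**Definition 1.** *The reach of a run is $r:=h-i$, where $i$ is the lowest hidden layer that flips within $K$ sweeps. If no layer flips, then $r:=0$.*

The next lemma shows that a layer which does not flip blocks the labels completely.

**Lemma 2.**

a) *If $A_i+B_i<\pi/8$ just before a $U_i$-step, then layer $i$ does not flip in that step.*

b) *Suppose two runs differ only in their labels, and hidden layer $i$ flips in neither of them. Then they produce the same iterates $W_1^k,\dots,W_i^k$ for $k\le K$. If $\lambda=\gamma=0$, these matrices keep their initial values.*

## III. Limits on the Reach

### A. A Gaussian bound on the layer energies

Our first theorem says that a supply at distance $m$ has little effect on a layer until $K$ is of order $m^2$.

**Theorem 1.** *Let $i$ be a hidden layer and let $1\le m\le h-i$ be an integer. After every step of the first $K$ sweeps,*

$$
A_i+B_i\le2\sum_{|l-i|<m}\Gamma_l+4\Big(E+\sum_{|l-i|\ge m}\Gamma_l\Big)\exp\Big(-\frac{m^2}{2m+4K}\Big). \tag{4}
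$$

**Remark 1.** The decay factor in (4) does not involve the weights. Unlike a vanishing gradient, it cannot be offset by rescaling the initialization.

The proof uses only two properties of the hidden steps. A $U_i$-step does not increase $A_i+B_i$, and a $V_i$-step decreases $A_i+B_{i+1}$ by at least $\pi/2$ times its squared length. Hence (4) remains valid for any activation function, for layer-dependent penalties, and for conjugate gradient iterations started at the current $V_i$.

### B. A lower bound on the number of sweeps

For the step function, Lemma 2 turns the decay in (4) into exact independence from the labels.

**Theorem 2.**

a) *If $\Gamma\le\pi/64$ and $\Lambda_E:=\ln^+(64E/\pi)$, then*
$$
r^2\le(2r+4K)\Lambda_E,\qquad\text{and so}\qquad r\le2\Lambda_E+2\sqrt{K\Lambda_E}. \tag{5}
$$

b) *Let $\lambda,\gamma$ be arbitrary and let $\beta$ be safe. Put $Q:=Kd_h/2+\sum_lg_l(W_l^0)$ and $\Lambda_Q:=\ln^+(64Q/\pi)$, and take an integer $m>2\Lambda_Q+2\sqrt{K\Lambda_Q}$. If some $2m-1$ consecutive hidden layers have total supply at most $\pi/32$, then the middle one does not flip.*

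Part b) allows unrestricted pruning outside one stretch of layers.

Part a) gives an iteration lower bound. Let $\pi\le1$ and $\Gamma\le\pi/64$. With either output step, the first layer can flip within $K$ sweeps only if

$$
K\ge\frac{(h-1)^2}{4\ln(32d_hh^2/\pi)}-\frac{h-1}2. \tag{6}
$$

Indeed, (6) is trivial for $K>h^2$, and otherwise it follows from (5) and Lemma 1a).

For example, let $\lambda=\gamma=0$ and let $\beta$ be safe. Suppose that $W_1^0$ gives the same activation pattern to two samples with different labels. Then no iterate classifies both correctly before (6) holds.

### C. A bound for all time

With bounded weights, each layer that passes on the signal must itself hold a definite amount of energy. This limits the reach in a second way.

**Theorem 3.** *Suppose that $\Gamma\le\pi/64$ and that all columns of $W_2,\dots,W_h$ have norm at most $\omega>0$ during the run. Then*
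$$
r\le1+\frac{8\tau\omega^2E}{\pi^2}.
$$
*With the exact output step, this gives $r\le1+4d_h\tau\omega^2/\pi^2$, independently of $K$ and $h$.*

### D. The effect of pruning

Some hypothesis on the supplies is necessary, because removing one column can trigger the removal of another in the layer below.

**Proposition 1.** *Let $\tau>0$, $0<\pi<1/8$, $\gamma=0$, $L\ge1$ and $h\ge3$. There are $\lambda>0$, a safe $\beta$, and an instance with one sample and hidden width two, with the following property. For one label nothing moves. For the other label the reach is $h-1$ after one sweep.*

## IV. Networks Attaining the Bound

### A. Network design

To match (5), energy must cross each layer in about $T$ sweeps and lose only a fraction $O(1/T)$ on the way. A flip loses little if the two options in (3) are nearly tied. The loss in a $V_i$-step is quadratic in its length. We therefore grade the weights so that the units of a layer flip a few at a time, and each group moves the layer below just enough to release the next group.

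From now on, $W_i$ and $U_i$ are expressed in units of $\sqrt{\pi/\tau}$, so that both penalty terms have coefficient $\pi/2$. There is one sample, with scalar input $z_0:=1$, and there are two classes. Given integers $T,J\ge1$ and $h\ge3$, put

$$
n_1:=T,\qquad n_i:=\lceil e^{43/T}n_{i-1}\rceil\quad(2\le i\le h-2),\qquad n_{h-1}:=7n_{h-2}.
$$

On $[0,1]$ define

$$
\zeta(x):=1-\frac x2-\frac{x^2}4,\qquad P(x):=\frac1{\zeta(x)}-1.
$$

Then $\zeta$ decreases from $1$ to $1/4$ with $|\zeta'|\le1$. Also $P(0)=0$, $P(1)=3$, and $P'(x)=(1+x)/(2\zeta(x)^2)$ is increasing. The initial weights define three kinds of units.

**a) Carriers.** Hidden layer $i$ has $n_i$ carriers. Let $v_i$ collect their entries of $V_i$, and let $z_i$ be the mean of $v_i$. Carrier $j$ has pre-activation $w_{ij}z_{i-1}$, where $w_{ij}>0$ and

$$
w_{1j}^2=\frac19,\qquad w_{ij}^2=n_{i-1}\Big[P\Big(\frac j{n_i}\Big)-P\Big(\frac{j-1}{n_i}\Big)\Big]\quad(2\le i\le h-2),\qquad w_{h-1,j}^2=\frac37.
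$$

Thus $\sum_jw_{ij}^2=3n_{i-1}$ for $2\le i\le h-1$.

**b) Braces.** For $2\le i\le h-1$, layer $i$ has $n_{i-1}$ further units with zero outgoing weights. Their vector of pre-activations is $M(v_{i-1}-z_{i-1}\mathbf 1)$, where $M^2:=8TK\sqrt{n_{h-1}}$. They keep the carriers of the layer below close to their mean.

**c) Outputs.** With $\eta:=\pi^{-1/2}$, the output vector is

$$
\big(-(J-1)\eta z_{h-1},\ -J\eta z_{h-1}\big).
$$

For the exact output step we take $J=1$ and use $(\eta z_{h-1}/2,\,-\eta z_{h-1}/2)$ instead.

After the forward pass, all carriers are in state 1, all braces are in state 0, and the network predicts class 1.

### B. Sharpness

The next theorem gives the time within which a wrong prediction is passed down to the first layer.

**Theorem 4.** *Fix $\tau,\pi>0$, $\lambda,\gamma\ge0$ and $L\ge1$. Suppose that*

$$
49\,T\,e^{44(h-3)/T}\le J/\pi,\qquad K\ge9J-8+(h-3)(T-1), \tag{7}
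$$

*with $J=1$ if the output step is exact. Then the network above has widths at most $J/\pi$. For all sufficiently small $\beta>0$, the following statements hold.*

a) *For both labels, $\beta$ is safe and $\Gamma\le\pi/64$.*

b) *The reach is $0$ for label $e_1$ and $h-1$ for label $e_2$.*

c) *The two labels give different matrices $W_1^k$ for some $k\le K$.*

We can now determine the largest possible reach. Fix $\tau,\lambda,\gamma,L$. Let $D(K,\pi)$ be the maximum reach within $K$ sweeps over all runs with two classes and $\Gamma\le\pi/64$. The depth, widths, data, initial weights and step size are free.

**Theorem 5.** *For the closed-form output step, let $\pi\le1$ and $\Lambda:=\ln(K/\pi)$. For the exact output step, let $K\le1/\pi$ and $\Lambda:=\ln(1/\pi)$. In both cases, if $\Lambda\ge30$, then*

$$
\frac1{176}\max\{\Lambda,\sqrt{K\Lambda}\}\ \le\ D(K,\pi)\ \le\ 5\max\{\Lambda,\sqrt{K\Lambda}\}.
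$$

The conditions (7) remain true when $h$ is decreased. So, for the closed-form step and fixed $\pi\le1$, the order $h^2/\log h$ in (6) is attained at every large depth.

## V. Conclusion

BCD avoids the chain rule, but its training signal still vanishes with depth. When it starts from a forward pass and its weight updates supply little energy, the signal is exactly zero beyond the distance given in Theorem 2. By Theorem 5, the order of that distance cannot be improved.

These results concern large depth, and we have not optimized the constants. For $K=35$, $\pi=10^{-7}$ and ten classes, (5) gives $r\le110$, which does not restrict the networks tested in [1]. Our matching networks use small step sizes and some large weights. We do not know whether Theorem 3 is sharp, or whether its bound on the weights can be removed.

## Appendix: Proofs of All Theorems

### A. Proof of Lemma 1

a) After step (2), each sample contributes at most $d_h/(2N)$ to $B_h$. So each such step increases $B_h$ by at most $d_h/2$.

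An exact step increases $B_h$ by at most the decrease of the loss term in (1). That term is nonnegative, starts at no more than $d_h/2$, and changes only in output steps. Summing gives $E\le d_h/2$.

b) By the descent lemma, a proximal gradient iteration with a safe step size does not increase $B_i+g_i$. Since $g_i$ changes only in $W_i$-steps, the $k$th sum defining $\Gamma_i$ is at most $g_i(W_i^0)-g_i(W_i^k)\le g_i(W_i^0)$.

Now consider an inner iteration at $W$ that removes no nonzero column. The columns discarded by the thresholding are zero both before and after it. Let $G$ be the gradient of $B_i$ with those columns set to zero. The displacement is $Z=-\beta(G+\gamma W)$, so the change of $B_i$ is at most

$$
\langle G,Z\rangle+\frac{\|Z\|^2}{2\beta}=\frac\beta2\big(\gamma^2\|W\|^2-\|G\|^2\big).
$$

There are at most $KL$ inner iterations. ∎

### B. Proof of Lemma 2

a) The current pair $(S,U)$ of each entry costs less than $\pi/8$ in (3), and so does the best pair with the same state. In particular $|v-S|<1/2$. Hence $|v-(1-S)|>1/2$, and the other state costs more than $\pi/8$.

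b) While $S_i=S_i^0$, the $U_i$-step projects $W_iV_{i-1}$ onto a fixed orthant. The variables $(W_l,U_l,S_l)_{l\le i}$ and $(V_l)_{l<i}$ then follow a closed recursion in which the labels do not occur. If $\lambda=\gamma=0$, the forward pass is a fixed point of this recursion. ∎

### C. Proof of Theorem 1

*Accounting for the supplies.* Put $Q_l:=\Gamma_l$ for $l<h$ and $Q_h:=\Gamma_h+E$. At any moment, let $R_l$ be $Q_l$ minus the net change of $B_l$ caused so far by $W_l$-steps and, if $l=h$, by output steps. By the definition of the supplies, $R_l\ge0$. Set

$$
\psi_l:=A_l+B_l+R_l.
$$

Initially $\psi_l=Q_l$. Weight steps and output steps change no $\psi_l$. A hidden $U_l$-step does not increase $\psi_l$ and leaves the others unchanged.

A $V_l$-step changes only $A_l$ and $B_{l+1}$. Let $\alpha_0$ and $\alpha_1$ be the values of $\sqrt{A_l}$ before and after it. The minimized function is $\pi$-strongly convex, so it decreases by at least $\frac\pi2\|V_l^{\rm new}-V_l^{\rm old}\|^2\ge(\alpha_1-\alpha_0)^2$. Therefore

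$$
B_{l+1}^{\rm new}-B_{l+1}^{\rm old}\le-(\alpha_1^2-\alpha_0^2)-(\alpha_1-\alpha_0)^2=2\alpha_1(\alpha_0-\alpha_1). \tag{8}
$$

*A weighted energy.* Let $a:=m/(m+2K)\in(0,1)$. For $0\le k\le K$ define

$$
c_{l,k}:=1+\tfrac12\big[(1+a)^{l-i}+(1-a)^{l-i}\big](1-a^2)^{K-k}.
$$

Let $k_l$ count the $V_l$-steps performed so far, and let $k_h$ count the output steps. We claim that

$$
\Phi:=\sum_{l=1}^h\frac{\psi_l}{c_{l,k_l}}
$$

never increases. Since $c_{l,k}$ increases with $k$, only the $V_l$-steps need to be checked.

At the $V_l$-step of sweep $k$, we have $k_{l+1}=k$, while $k_l$ changes from $k-1$ to $k$. Write $c:=c_{l,k}=1+u$, $c_-:=c_{l,k-1}$ and $c_+:=c_{l+1,k}$. Then $c_-=c-a^2u$ and $|c_+-c|\le au$. Hence $c_+<2c$ and

$$
\frac{c_+(2c-c_+)}c=c-\frac{(c_+-c)^2}c\ge c-a^2u=c_-.
$$

Maximizing a concave quadratic over $\alpha_1$ now gives

$$
\frac{\alpha_1^2}c+\frac{2\alpha_1(\alpha_0-\alpha_1)}{c_+}\le\frac{c\,\alpha_0^2}{c_+(2c-c_+)}\le\frac{\alpha_0^2}{c_-}.
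$$

Together with (8) and $(B_l+R_l)/c\le(B_l+R_l)/c_-$, this proves the claim.

*Conclusion.* Since $c_{i,k}\le2$, we obtain

$$
A_i+B_i\le2\Phi\le2\sum_l\frac{Q_l}{c_{l,0}}.
$$

Every $c_{l,0}$ is at least 1. If $|l-i|\ge m$, the inequality $(1-a)^{-1}\ge1+a$ gives $2c_{l,0}\ge(1+a)^m(1-a^2)^K$. The logarithm of the right-hand side equals

$$
\frac{m+2K}2\big[(1+a)\ln(1+a)+(1-a)\ln(1-a)\big]\ge\frac{(m+2K)a^2}2=\frac{m^2}{2m+4K}.
$$

As $h-i\ge m$, the supply $E$ is among the distant terms, and (4) follows. ∎

### D. Proof of Theorem 2

a) Assume $r\ge1$, so that layer $i=h-r$ flips. Lemma 2a) and (4) with $m=r$ give

$$
\frac\pi8\le4\Gamma+4Ee^{-r^2/(2r+4K)}\le\frac\pi{16}+4Ee^{-r^2/(2r+4K)}.
$$

Thus $r^2\le(2r+4K)\Lambda_E$. Solving this quadratic inequality gives
$$
r\le\Lambda_E+\sqrt{\Lambda_E^2+4K\Lambda_E}\le2\Lambda_E+2\sqrt{K\Lambda_E}.
$$

b) Lemma 1 gives $E+\Gamma\le Q$, and the choice of $m$ gives $m^2>(2m+4K)\Lambda_Q$. The middle layer $i$ satisfies $m\le h-i$. So (4) yields $A_i+B_i<\pi/16+\pi/16$ throughout the run, and Lemma 2a) applies. ∎

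### E. Proof of Theorem 3

With the notation of Appendix C, let

$$
H_l:=\sum_{j<l}\psi_j+B_l+R_l,
$$

and let $H_l^*$ be its maximum over the run. The quantity $H_h=\sum_j\psi_j$ never increases, so $H_h^*\le\Gamma+E$. For $l<h$, the quantity $H_l$ starts at no more than $\Gamma<\pi/8$ and can increase only in a $U_l$-step.

Suppose that $l<h$ and $H_l^*\ge\pi/8$. The value $H_l^*$ is first attained in a $U_l$-step that strictly increases $B_l$. This step strictly decreases $A_l$. So, just before it, some entry of $V_l-S_l$ exceeds $1/2$ in absolute value. The step immediately preceding it is the $V_l$-step, whose optimality condition is

$$
\pi(V_l-S_l)=\tau W_{l+1}^\top(U_{l+1}-W_{l+1}V_l).
$$

By the Cauchy–Schwarz inequality, $\pi/2\le\tau\omega\|U_{l+1}-W_{l+1}V_l\|$. In other words, $B_{l+1}\ge\pi^2/(8\tau\omega^2)$. The $U_l$-step does not change $B_{l+1}$, and $H_{l+1}\ge H_l+B_{l+1}$. Hence

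$$
H_{l+1}^*\ge H_l^*+\frac{\pi^2}{8\tau\omega^2}.
$$

If $r\ge1$, then layer $i=h-r$ flips, and Lemma 2a) gives $H_{i+1}^*\ge\pi/8$. Applying the last inequality for $l=i+1,\dots,h-1$ yields

$$
\frac\pi8+(r-1)\frac{\pi^2}{8\tau\omega^2}\le\Gamma+E.
$$

This proves the first bound. The second follows from Lemma 1a). ∎

### F. Proof of Proposition 1

We use the units of Section IV. The gradient step then has size $\beta\tau$, and the pruning threshold is $\theta=\sqrt{2\beta\lambda\tau/\pi}$. Take the input 1 and

$$
W_1=\begin{pmatrix}0.2\\4\end{pmatrix},\qquad W_i=\begin{pmatrix}-3&3.2\\2&0\end{pmatrix}\quad(1<i<h),\qquad W_h=\begin{pmatrix}0&0\\-4&0\end{pmatrix}.
$$

Let $\beta$ be small, and choose $\lambda$ so that $\theta=3.2-\beta\tau/10$. All initial states are 1, and the first unit of each hidden layer has pre-activation $0.2$. Every nonzero column has norm above $\theta$. With label $e_1$ all residuals vanish, so nothing moves.

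With label $e_2$, step (2) gives $U_h=0$ because $16\pi<2$. The $W_h$-step changes the first column by $O(\beta)$ and leaves the second at zero. Thus $V_{h-1}=(1/17+O(\beta),1)^\top$. The exact step gives $U_h=(-2,-2)^\top$ instead. For that step, replace $W_h$ by the matrix with rows $(2,0)$ and $(-2,0)$ multiplied by $\sqrt2$. Then $U_h=0$ at cost $8\pi<1$, and the same $V_{h-1}$ results.

Suppose now that the $V_i$-step has produced $V_i=(p,1)^\top$ with $p\le0.4$. Since $0.2^2<1-2p$, the first unit flips, while the second does not. If $i>1$, then $U_i=(0,2)^\top$.

The first gradient step on $W_i$ reduces the norm of its second column to $3.2-\beta\tau/5<\theta$. That column is removed, and it stays zero in the remaining inner iterations. The first column, of norm $\sqrt{13}>\theta$, changes by $O(\beta)$.

The next step therefore gives $V_{i-1}=(p'+O(\beta),1)^\top$, where $p'=5/14<0.4$ minimizes $(p'-1)^2+9p'^2+(2p'-2)^2$. By induction, all hidden layers flip in the first sweep. The $V_i$ used in its weight steps are the initial ones, so a small $\beta$ is safe. ∎

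### G. Proof of Theorem 4

Since $n_{i-1}\ge T$, we have $n_i\le e^{43/T}(1+1/T)n_{i-1}\le e^{44/T}n_{i-1}$ for $2\le i\le h-2$. So (7) gives

$$
7n_{h-1}\le J/\pi=J\eta^2, \tag{9}
$$

which also proves the bound on the widths.

We first study *frozen runs* with label $e_2$. In these the weight steps are omitted. Ties in (3) may be broken arbitrarily, provided that the carriers of layer $h-1$ always share one state. We show that after sweep $K$ of any frozen run, all carriers are in state 0.

By (3), a carrier with pre-activation $b\ge0$ and value $v$ takes state 0 whenever

$$
b^2<1-2v. \tag{10}
$$

*Step 1: the lower layers.* Let $1\le i\le h-2$. After sweep $k$, let $f_i^k$ be the fraction of the carriers of layer $i$ that are in state 0. Let $n_ip_i^k$ be the sum of $w_{i+1,j}^2$ over the carriers of layer $i+1$ that are in state 0. Thus $0\le p_i^k\le3$.

If $z_i^{k-1}\ge0$, then in sweep $k$ a carrier of layer $i+1$ receives $U=0$ in state 0 and $U=w_{i+1,j}z_i^{k-1}$ in state 1. The $V_i$-step splits into a problem for the mean of $v_i$ and a problem for the deviation from the mean. The first gives

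$$
4z_i^k=1-f_i^{k-1}+(3-p_i^k)z_i^{k-1}. \tag{11}
$$

By induction, $z_i^k\in[0,1]$ for all $k$.

For the deviation, let $\Pi$ be the orthogonal projection onto vectors of mean zero. Let $s$ collect the current states of the carriers of layer $i$, and let $q$ collect the $U$-entries of the braces of layer $i+1$. Then

$$
(1+M^2)\Pi v_i^k=\Pi s+M\Pi q.
$$

By (3), $\|q\|\le M\|\Pi v_i^{k-1}\|$, whatever the states of the braces. So $\|\Pi v_i\|$ grows by at most $\sqrt{n_i}/M^2$ per sweep, and it stays at most $1/(8T)$. In view of (10), carrier $j$ of layer $i$ takes state 0 in sweep $k$ if

$$
w_{ij}^2(z_{i-1}^{k-1})^2<1-2z_i^k-\frac1{4T}. \tag{12}
$$

*Step 2: the top hidden layer.* Its $n:=n_{h-1}$ carriers share a state $s$, and hence a value $z$. Consider first the closed-form output step, and put $\mu:=(J-1)\eta$ and $\nu:=J\eta$. For $z\in[0,1]$ we have $\pi\Delta^2=z^2<2$, so (2) gives $U_h=(-\mu z,-\mu z)$. The $V_{h-1}$-step then reads

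$$
(n+\mu^2+\nu^2)z^k=ns^{k-1}+\mu(\mu+\nu)z^{k-1}.
$$

Let $\vartheta:=\mu(\mu+\nu)/(n+\mu^2+\nu^2)$. Then

$$
1-\vartheta=\frac{n+J\eta^2}{n+\mu^2+\nu^2}\ge\frac1{2J},\qquad 0\le z^k\le(1-\vartheta)\frac n{n+J\eta^2}+\vartheta z^{k-1}.
$$

Hence $z^k\in[0,1]$, and (9) gives $z^k\le1/8+\vartheta^k$. If $J=1$, then $\vartheta=0$. If $J\ge2$ and $k\ge9J-8\ge5J$, then $\vartheta^k\le e^{-5/2}<1/8$. In both cases $z^k\le1/4$ for all $k\ge9J-8$.

With the exact output step, $U_h=(0,0)$, since this costs $z^2/4$ while a misclassification costs 1. Then (9) gives $0\le z^k\le n/(n+\eta^2/2)\le2/9$ for all $k\ge1$.

The squared pre-activations of these carriers are at most $3/7<1/2$. By (10), they are all in state 0 after every sweep $k\ge9J-8$.

*Step 3: from one layer to the next.* Let $2\le i\le h-2$. Suppose that all carriers of layer $i+1$ are in state 0 after every sweep from $\kappa$ to $K$. Put $x_t:=\min\{t/T,1\}$. We claim that after sweep $\kappa-1+t\le K$,

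$$
\text{the first }\lceil x_tn_i\rceil\text{ carriers of layer }i\text{ are in state 0},\qquad z_{i-1}\le\zeta(x_t)+\frac3T. \tag{13}
$$

This is trivial for $t=0$. Let $t\ge1$, assume (13) for $t-1$, and write

$$
k:=\kappa-1+t,\qquad x:=x_{t-1},\qquad x':=\min\{x+2/T,1\}.
$$

Since $p_i^k=3$ and $f_i^{k-1}\ge x$, equation (11) gives $1-2z_i^k\ge(1+x)/2$.

Let $j\le\lceil x_tn_i\rceil$. Since $n_i\ge T$, we have $j/n_i\le x'$. The monotonicity of $P'$ and the bound $1+x'\le e^{2/T}(1+x)$ give

$$
w_{ij}^2\le\frac{n_{i-1}}{n_i}P'(x')\le e^{-41/T}\frac{1+x}{2\zeta(x')^2}.
$$

The induction hypothesis and $\zeta\ge1/4$ give $z_{i-1}^{k-1}\le\zeta(x')+5/T\le e^{20/T}\zeta(x')$. Therefore

$$
w_{ij}^2(z_{i-1}^{k-1})^2\le e^{-1/T}\,\frac{1+x}2<\frac{1+x}2-\frac1{4T},
$$

where we used $1-e^{-1/T}>1/(2T)$. So (12) holds, which proves the first part of (13).

It follows that $p_{i-1}^k\ge P(x_t)$. Also $z_{i-1}^{k-1}\le\zeta(x_t)+4/T$ and $0\le4-1/\zeta(x_t)\le3$. Hence (11) gives

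$$
4z_{i-1}^k\le1+\Big(4-\frac1{\zeta(x_t)}\Big)\Big(\zeta(x_t)+\frac4T\Big)\le4\zeta(x_t)+\frac{12}T.
$$

This proves the second part. Taking $t\ge T$ in (13), we see that all carriers of layer $i$ are in state 0 from sweep $\kappa+T-1$ onward.

Apply this for $i=h-2,\dots,2$, starting from Step 2. By (7), all carriers of layer 2 are in state 0 after sweep $K$. Then (11) gives $z_1^K\le1/4$. Since $1/9<1/4$, condition (12) holds for every carrier of layer 1. This completes the analysis for label $e_2$.

With label $e_1$, the output step returns its input and all comparisons in (3) are strict. A frozen run then stays at the initial point.

*Step 4: positive step sizes.* Fix a label and any sequence $\beta\to0^+$. There are finitely many histories of states over $K$ sweeps, so we may pass to a subsequence with a common history. The carriers of layer $h-1$ share one state in it, because permuting them preserves the initial point and commutes with every step.

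We claim that along this subsequence all iterates converge to those of a frozen run. This follows by induction over the finitely many steps:

- A weight step with bounded data changes the weights by $O(\sqrt\beta)$.
- A $V_i$-step is continuous in its data.
- A $U_i$-step with prescribed states is continuous, and those states remain minimizers of (3) in the limit.
- The output step is continuous near the values that occur in a frozen run. For label $e_1$ it is the identity there. For label $e_2$ it is $b\mapsto(b_1,\max\{b_1,b_2\})$ in the closed-form case, and the projection onto $\{b_2\ge b_1\}$ in the exact case.

The common history is therefore that of a frozen run. Moreover, the iterates are bounded and $\Gamma\to0$. So a) and b) cannot fail along any sequence $\beta\to0^+$, and they hold for all sufficiently small $\beta$.

For c), consider the first sweep in which layer 1 flips under label $e_2$. By Lemma 2b), both runs enter it with the same $W_1$. A flipped entry of $U_1$ is zero in that run and positive in the other. For small $\beta$ the single column of $W_1$ is not removed, and each inner iteration is

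$$
W_1\leftarrow(1-\beta\tau-\beta\gamma)W_1+\beta\tau U_1.
$$

Each entry of the result is strictly increasing in the corresponding entry of $U_1$. The two runs thus leave this sweep with different $W_1$. ∎

### H. Proof of Theorem 5

*Upper bound.* With two classes, Lemma 1a) gives $\Lambda_E\le\Lambda+\ln64\le1.14\Lambda$ in both cases. The bound follows from (5).

*Lower bound.* Choose

$$
T:=1+\lfloor\sqrt{K/\Lambda}\rfloor,\qquad h:=3+\lfloor T\Lambda/176\rfloor.
$$

Let $J:=\lceil K/18\rceil$ for the closed-form step and $J:=1$ for the exact step. In both cases $K\le e^\Lambda$ and $J/\pi\ge e^\Lambda/18$. Since $T\le2\sqrt K$ and $e^{\Lambda/4}\ge e^{7.5}>98\cdot18$,

$$
49\,T\,e^{44(h-3)/T}\le98\,e^{3\Lambda/4}\le J/\pi.
$$

This is the first condition in (7).

For the second, note that $9J-8\le(K+1)/2$, which suffices if $T=1$. If $T\ge2$, then $K\ge\Lambda\ge30$ and $T\le2(T-1)$, so

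$$
(h-3)(T-1)\le\frac{2(T-1)^2\Lambda}{176}\le\frac K{88}\le\frac{K-1}2.
$$

Theorem 4 now gives

$$
D(K,\pi)\ge h-1\ge\frac{T\Lambda}{176}\ge\frac1{176}\max\{\Lambda,\sqrt{K\Lambda}\}.
$$

∎
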